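# The Dimension of Implicit Regularization in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit regularization is usually modeled by adding a penalty to the loss, and a recent proposal is to fit the coefficients of this penalty to the trained weights. We determine how many fitted coefficients such a model needs. For a smooth, nondegenerate learning algorithm, the answer is half the rank of the antisymmetric part of the Jacobian of the fitted values with respect to the labels. We prove that this rank is as large as possible for overparameterized networks of any depth with a non-polynomial analytic activation, trained for any number of steps by gradient descent, minibatch SGD or momentum. With $n$ training examples, the count is then exactly $\lfloor n/2\rfloor$. Every smooth family with fewer coefficients fails on almost every label vector, and one family with that many succeeds on almost every label vector. We also prove a lower bound that assumes nothing about the penalties. For a two-layer network of any width, reproducing training to a small constant accuracy requires $\Omega(n)$ bits of information about the labels.

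## 1 Introduction

A standard account of generalization in deep learning holds that training behaves as though a regularizer had been added to the loss. In some models this is literally true. Early-stopped gradient descent on least squares minimizes the loss plus a quadratic penalty that does not involve the labels [2]. Certain reparameterized linear models converge to the solution preferred by a mirror potential [12, 21].

Rudoler, Tan, Hooker and Kording [17] turn this account into an estimation method. They choose a family $\mathcal R(\theta,\Lambda)$, fit $\Lambda$ so that the gradient of the penalty cancels the gradient of the loss at the trained weights, and check the fit by retraining. The method recovers the known answer for least squares. In their deep-network experiment with dropout, a fitted ridge penalty does not reproduce the trained model. An experiment cannot tell us whether such a failure reflects a poor choice of family or the absence of any small family that works.

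Existing impossibility theorems do not settle this, because they concern penalties that are not refitted to the sample [9, 15, 20]. Unrestricted refitting makes the problem trivial: with one coefficient per weight, $\Lambda^\top\theta$ cancels any gradient. Vardi and Shamir [20] accordingly ask for regularizers that depend on the data in some simple way.

We measure simplicity by the number of coefficients through which the labels enter the penalty, and compute that number for training of finite duration. Appendix E discusses earlier work and the origins of our tools. Our contributions are the following.

- **An exact count for general algorithms.** The number of coefficients is half the rank of an explicit antisymmetric matrix (Theorem 1). The lower bound extends to nonsmooth families such as $\ell_1$ and nuclear norm penalties.
- **Deep networks need $\lfloor n/2\rfloor$ coefficients.** This holds at every depth and every stopping time, for almost all data and initializations (Theorem 3 and Corollary 1).
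- **A lower bound without regularity.** Selecting among arbitrary penalties with $o(n)$ bits cannot bring the retraining error below an explicit floor (Theorem 2). For a two-layer network this floor is a constant per sample, uniformly in the width (Theorem 4).

## 2 Counting the coefficients of a regularizer

### 2.1 Framework

**Setup.** Fix inputs $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a scalar model $f_\theta$ with $\theta\in\mathbb R^p$. Write $F(\theta)=(f_\theta(x_i))_{i\le n}$. For labels $y\in\mathbb R^n$, the loss is
$$\mathcal L(\theta,y)=\Phi(F(\theta))-y^\top F(\theta),\qquad \Phi(v)=\sum_i\phi(v_i).$$
The choice $\phi(v)=v^2/2$ gives the square loss, up to a term free of $\theta$. The choice $\phi(v)=\log(1+e^v)$ gives cross-entropy with soft labels.

Once its initialization, hyperparameters and random choices are fixed, a learning algorithm is a map $y\mapsto\hat\theta(y)$ on an open set $\mathcal Y\subseteq\mathbb R^n$. In this section $F$, $\phi$ and $\hat\theta$ are smooth, meaning $C^\infty$.

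**Regularizer families.** A *family with $r$ coefficients* is a function $\mathcal R(\theta,\Lambda)$ with $\Lambda\in\mathbb R^r$. It may depend in any way on the inputs, the initialization and the algorithm. The labels enter only through $\Lambda$, which may be refitted to each $y$ by any rule, including a discontinuous one. Ridge, elastic net and the early-stopping penalty of [2] all have this form.

We call a family *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [22]. Tame families may take the value $+\infty$. They include all semialgebraic families and those built from them with $\exp$ and $\log$, such as $\ell_p$ norms, the nuclear norm, rank, Huber and entropy penalties.

**Matching and reproducing.** We use the two tests of [17]. A family *matches* the algorithm at $y$ if, for some $\Lambda$,
$$\nabla_\theta\mathcal L(\hat\theta(y),y)+\nabla_\theta\mathcal R(\hat\theta(y),\Lambda)=0.\tag{1}$$
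It *reproduces* the algorithm at $y$ if, for some $\Lambda$, the point $\hat\theta(y)$ is the unique global minimizer of $\mathcal L(\cdot,y)+\mathcal R(\cdot,\Lambda)$.

**The influence matrix.** Define the fitted values and their Jacobian by
$$u(y)=F(\hat\theta(y)),\qquad J(y)_{ij}=\frac{\partial u_i}{\partial y_j}(y).$$
Minimizing a fixed penalized loss forces label $j$ to influence prediction $i$ exactly as label $i$ influences prediction $j$ [11]. The matrix $J-J^\top$ records the failure of this reciprocity.

**Example: frozen and moving features.** For $T$ steps of gradient descent on least squares, $J=I-(I-\eta XX^\top)^T$ is symmetric, in agreement with [2]. For a nonlinear model, a single step gives $J=\eta\,DF(\theta_1)DF(\theta_0)^\top$. The labels are written into the weights through one set of tangent features and read out through another, and this can destroy the symmetry.

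### 2.2 Exact recovery

**Theorem 1 (Exact count).** *Suppose $J-J^\top$ has rank at least $2k$ throughout $\mathcal Y$.*

*(a) If $\mathcal R$ is a $C^2$ family with $r<k$ coefficients, the set of $y\in\mathcal Y$ at which it matches has Hausdorff dimension at most $n-(k-r)$. In particular, this set has measure zero.*

*(b) Suppose $F,\phi,\hat\theta$ are real analytic and $\mathcal R$ is a tame family with $r<k$ coefficients. For almost every $y\in\mathcal Y$, no $\Lambda$ makes $\hat\theta(y)$ a local minimizer of $\mathcal L(\cdot,y)+\mathcal R(\cdot,\Lambda)$ with finite value.*

*(c) Suppose the rank equals $2k\ge2$ and $J$ is invertible throughout $\mathcal Y$. There is a smooth family with $k$ coefficients that matches at every $y\in\mathcal Y$, and reproduces the algorithm at every $y\in\mathcal Y$ with $J+J^\top\succ0$. Near any given $y$, a family of the form $\mathcal R_0(\theta)+\sum_{j=1}^k\lambda_j\mathcal R_j(\theta)$ suffices.*

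Each coefficient can absorb the asymmetry in one two-dimensional plane of label space, and no more. This is the source of the factor one half. The last sentence of (c) shows that, locally, the linear families used in [17] are as efficient as nonlinear ones. The proof is in Appendix A.

### 2.3 Approximate recovery

Counting real coefficients requires some regularity, since one real number can encode all the labels. Counting bits does not, and it also lets us treat approximate retraining.

Let $Y$ be uniform on a cube $y^*+[-1,1]^n\subseteq\mathcal Y$. For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The distance from $u$ to the gradient fields is
$$\mathfrak h=\inf_{V\text{ smooth}}\|u(Y)-\nabla V(Y)\|_{L^2}.$$

**Theorem 2 (Information lower bound).** *Let $u$ be $L$-Lipschitz on the cube. Let $\mathcal R_1,\dots,\mathcal R_N:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be arbitrary functions, with $N\le2^B$. Let the random index $\Lambda$ depend on $Y$ in any way. Let $\tilde\theta$ be a random global minimizer of $\mathcal L(\cdot,Y)+\mathcal R_\Lambda$, with finite value. Then*
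$$\|F(\tilde\theta)-u(Y)\|_{L^2}\ \ge\ \mathfrak h-3L(nB)^{1/4}.$$

The root mean square error per sample is therefore at least $\mathfrak h/\sqrt n-3L(B/n)^{1/4}$. For bounded $L$, the second term vanishes when $B=o(n)$. This covers, for instance, every family with $o(n)$ coefficients stored at fixed precision. The proof is in Appendix B.

## 3 Neural network studies

**Deep networks at any stopping time.** Consider a fully connected network with biases, scalar output, input dimension $d\ge2$, and any positive number of hidden layers. The first hidden layer has width $m$, and the other widths are arbitrary. All parameters are trained for $T\ge1$ steps by
$$\theta_t=\theta_0+\eta\sum_{s<t}\sum_{i=1}^n c_{tsi}\,\big(y_i-\phi'(f_{\theta_s}(x_i))\big)\nabla_\theta f_{\theta_s}(x_i),\qquad \hat\theta=\theta_T,\tag{2}$$
where the numbers $c_{tsi}\ge0$ are fixed. Put $\tau_{ti}=\sum_{s<t}c_{tsi}$. We assume that every sample is used and that some sample, say the first, contributes to the last step:
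$$\tau_{Ti}>0\ \text{ for all }i,\qquad \tau_{T1}>\tau_{t1}\ \text{ for all }t<T.\tag{3}$$
This includes gradient descent, SGD with any fixed sequence of minibatches covering the data, learning-rate schedules, and heavy-ball momentum.

**Theorem 3 (Maximal asymmetry).** *Let $\phi$ and the activation $\sigma$ be real analytic on $\mathbb R$, with $\sigma$ not a polynomial. Let $n\ge2$ and $k=\min\{md,\lfloor n/2\rfloor\}$. For every $\eta>0$ outside a discrete set, and almost every $(X,\theta_0)$, there is an open set $\mathcal Y\subseteq\mathbb R^n$ of full measure on which*
$$\operatorname{rank}(J-J^\top)\ge2k.$$
*If $md\ge n$, then $J$ is also invertible on $\mathcal Y$. For the ReLU activation, the rank bound holds on a nonempty open set of $(\eta,X,\theta_0,y)$ on which training is analytic.*

The analytic case includes tanh, sigmoid, softplus, GELU and SiLU. The proof is in Appendix C. An antisymmetric $n\times n$ matrix has rank at most $2\lfloor n/2\rfloor$, so Theorems 1 and 3 together give our main result.

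**Corollary 1 (The count for deep networks).** *In the analytic setting of Theorem 3, let $md\ge n$. For every $\eta>0$ outside a discrete set and almost every $(X,\theta_0)$:*

1. *Each $C^2$ family with fewer than $\lfloor n/2\rfloor$ coefficients fails to match at almost every $y$. Each tame family with fewer than $\lfloor n/2\rfloor$ coefficients fails, at almost every $y$, to make $\hat\theta(y)$ even a local minimizer.*
2. *Some smooth family with $\lfloor n/2\rfloor$ coefficients matches at almost every $y$. It reproduces training at every $y\in\mathcal Y$ with $J+J^\top\succ0$.*

For example, take $784$ input features, first-layer width $128$ and $54{,}000$ real-valued labels. The count is $27{,}000$, whatever the depth and the number of steps. Since a countable union of null sets is null, the lower bound also covers data-dependent stopping rules, for $\eta$ outside a countable set.

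The positivity condition in part 2 holds, for instance, on any bounded set of labels when $\eta$ is small and all samples have the same total weight $\tau_{Ti}=\bar\tau$. In that case $J=\eta\bar\tau\,DF(\theta_0)DF(\theta_0)^\top+O(\eta^2)$. Moreover, $DF(\theta_0)$ has rank $n$ for almost every $(X,\theta_0)$, by analyticity and the invertibility in Theorem 3.

If instead $n\ge2md$, at least $md$ coefficients are needed. A two-layer network has $p=md+2m+1$ parameters, so for large $d$ the trivial family $\Lambda^\top\theta$ is then nearly optimal.

**Wide networks and approximate retraining.** A matrix of full rank could still be tiny. We now show that the obstruction has constant size per sample in a standard feature-learning model.

Let $f(x)=m^{-1}\sum_{l=1}^m\tanh(w_l^\top x+1)$, with independent initial weights $w_l\sim N(0,I_d)$. Train the $w_l$ on the square loss for $T$ steps of full-batch gradient descent with step size $m\eta$, and put $\tau=T\eta$. The inputs are unit vectors with Gram matrix $K$. The labels $Y$ are uniform on $y^*+[-1,1]^n$, for a fixed signal $y^*\in[-1,1]^n$.

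For each initialization, take any collection of at most $2^B$ penalties and any selection rule, as in Theorem 2. Let
$$\mathrm{Err}=\tfrac1n\,\mathbb E\,|F(\tilde\theta)-u(Y)|^2,$$
where the expectation includes the initialization.

**Theorem 4 (Linearly many bits are necessary).** *There is an absolute constant $\rho_0\in(0,1)$ with the following properties.*

*(a) For every $A\ge1$ there are $c,\tau_0>0$, depending only on $A$, such that the following holds for all $n,d,m,T$. Suppose $0<\tau\le\tau_0$ and*
$$\|K\|_{\mathrm{op}}\le A,\qquad\max_{i\ne j}|K_{ij}|\le\rho_0,\qquad\sum_{i\ne j}K_{ij}^2\ge n/A.$$
*Then $B\le c\tau^4n$ implies $\mathrm{Err}\ge c\tau^4$.*

*(b) Suppose $y^*=0$ and $K$ is block diagonal, with $2\times2$ blocks having a common off-diagonal entry $\rho\in(0,\rho_0]$. For all $m,T$ and every $\eta>0$ outside a discrete set, there is $c>0$, independent of $n$, such that $B\le cn$ implies $\mathrm{Err}\ge c$.*

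The conditions in (a) hold with high probability for independent uniform inputs on the sphere when $n$ and $d$ grow proportionally. Part (a) is uniform in the width, and part (b) shows that the effect is not confined to short training. The proof is in Appendix D.

The order $n$ is optimal. Round $Y$ to a grid, and use the penalty that is finite only at the weights trained on the rounded labels. This attains any fixed accuracy with $O(n)$ bits.

## 4 Conclusions

For least squares, early stopping is described by one penalty that never sees the labels. For an overparameterized analytic network, an exact description needs one fitted coefficient for every two labels. Fitted penalties with few coefficients can still be useful summaries, but searching over such families will not produce an exact one.

Theorem 1 also gives a diagnostic that involves no candidate family. Differentiate training in $2k$ label directions, collected in a matrix $V$. If $V^\top(J-J^\top)V$ is nonsingular, then at least $k$ coefficients are needed near the observed labels.

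Our results have limits. They concern real-valued labels and finitely many steps. At exact interpolation $J=I$, and this obstruction disappears. They do not constrain penalties that use all the labels directly, such as the squared gradient norm of [4]. For ReLU networks we obtain an open set of instances rather than almost all of them. Dropout and adaptive optimizers fall outside (2). Theorems 1 and 2 apply to them wherever training is smooth, but the rank of their asymmetry remains to be computed.

## Appendix A. Proof of the exact count

### A.1 Smooth families

*Proof of Theorem 1(a).* Put $S(y,\Lambda)=\mathcal L(\hat\theta(y),y)+\mathcal R(\hat\theta(y),\Lambda)$. Let $\Gamma(y,\Lambda)\in\mathbb R^n$ be the left side of (1) multiplied by $D\hat\theta(y)^\top$. Since $\nabla_y\mathcal L(\theta,y)=-F(\theta)$, the chain rule gives
$$\Gamma(y,\Lambda)=\nabla_yS(y,\Lambda)+u(y).$$
Thus $\Gamma$ is $C^1$, and $D_y\Gamma-(D_y\Gamma)^\top=J-J^\top$. Because $\operatorname{rank}(M-M^\top)\le2\operatorname{rank}M$ for every square matrix $M$, the rank of $D_y\Gamma$ is at least $k$.

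Near each zero of $\Gamma$, some $k$ components of $\Gamma$ therefore have independent differentials. By the implicit function theorem, the zero set is covered by countably many $C^1$ submanifolds of $\mathbb R^{n+r}$ of dimension $n+r-k$. Every $y$ at which the family matches lies in the projection of this zero set, and projection does not increase Hausdorff dimension. ∎

### A.2 Tame families

**Setup.** We use the following facts about $\mathbb R_{\mathrm{an},\exp}$ [22].

- Analytic functions restricted to compact cubes are definable.
- Sets given by first-order formulas in definable functions are definable.
- A definable set of positive measure has nonempty interior.
- A definable family of nonempty sets has a definable selection.
- A definable function on an open set is $C^2$ on a dense open subset.

*Proof of Theorem 1(b).* Restrict $y$ to a compact cube in $\mathcal Y$, and $\theta$ to a compact cube containing a neighborhood of the corresponding endpoints. The pairs $(y,\Lambda)$ for which $\hat\theta(y)$ is a local minimizer with finite value form a definable set.

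Suppose its projection to $y$ has positive measure. Then on some nonempty open set there is a selection $\Lambda(y)$ such that both $\Lambda(y)$ and
$$S(y)=\mathcal L(\hat\theta(y),y)+\mathcal R(\hat\theta(y),\Lambda(y))$$
are $C^2$. Shrinking this set, we may assume that $D\Lambda$ has constant rank. A nonempty level set $Z$ of $\Lambda$ is then a $C^2$ submanifold of dimension at least $n-r$.

For $y,y'\in Z$, the objective with labels $y$ and coefficients $\Lambda(y)$ takes the value $S(y')+(y'-y)^\top u(y')$ at $\hat\theta(y')$. As a function of $y'\in Z$, this has a local minimum at $y'=y$. Hence the one-form $dS+u^\top dy$ vanishes on $Z$, and so does its exterior derivative.

This means that $v^\top(J-J^\top)v'=0$ for all vectors $v,v'$ tangent to $Z$ at a common point. A subspace on which an antisymmetric form of rank at least $2k$ vanishes has dimension at most $n-k$. Thus $n-r\le n-k$, contradicting $r<k$. Countably many cubes cover $\mathcal Y$, which completes the proof. ∎

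### A.3 Constructing the regularizer

**Setup.** Darboux's theorem states that a closed smooth two-form of constant rank $2k$ is locally $\sum_{j=1}^k dP_j\wedge dQ_j$ for smooth functions $P_j,Q_j$ [1, §5.1].

*Proof of Theorem 1(c).* Fix $y_0\in\mathcal Y$ and let $u_0=u(y_0)$. Near $u_0$, let $\mathsf y(v)$ be the local inverse of $u$, and put $\vartheta=\hat\theta\circ\mathsf y$.

*Step 1: a local normal form.* The two-form $d(\mathsf y^\top dv)$ has matrix $\pm(J^{-1}-J^{-\top})=\pm J^{-1}(J^\top-J)J^{-\top}$, of rank $2k$. By Darboux's theorem and the Poincaré lemma, near $u_0$ we have
$$\mathsf y=\nabla S+\sum_{j=1}^kP_j\nabla Q_j.$$
Absorbing constants into $S$, we may assume $P(u_0)=0$. For $M\ge0$, define $\rho_0=S+\frac M2|P|^2$ and $\rho_j=Q_j-MP_j$. The terms involving $M$ cancel in the identity
$$\nabla\rho_0+\sum_jP_j\nabla\rho_j=\mathsf y.\tag{4}$$

*Step 2: convexity.* Suppose $J+J^\top\succ0$ at $y_0$. Differentiating the normal form at $u_0$ gives $J^{-1}=\nabla^2S+DQ^\top DP$. For nonzero $w\in\ker DP(u_0)$, it follows that $w^\top\nabla^2S\,w=w^\top J^{-1}w>0$. Therefore
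$$\nabla^2\rho_0(u_0)=\nabla^2S+M\,DP^\top DP$$
is positive definite for large $M$. Fix such an $M$. If $J+J^\top$ is not positive definite at $y_0$, take $M=0$.

*Step 3: extension to all weights.* Let $\chi$ be a smooth cutoff equal to one on the unit ball and zero outside the ball of radius two. Put $\chi_\delta(v)=\chi((v-u_0)/\delta)$, and let $\pi$ be the quadratic Taylor polynomial of $\rho_0$ at $u_0$. Replace $\rho_0$ by $\pi+\chi_\delta(\rho_0-\pi)$, and multiply $\rho_1,\dots,\rho_k$ and $\vartheta$ by $\chi_\delta$.

For small $\delta$, these functions are smooth on $\mathbb R^n$ and unchanged near $u_0$. The Hessian of the new $\rho_0$ is uniformly within $O(\delta)$ of $\nabla^2\rho_0(u_0)$. In the positive definite case, $\rho^\lambda=\rho_0+\sum_j\lambda_j\rho_j$ is thus strongly convex on $\mathbb R^n$ for all sufficiently small $\lambda$. Define
$$\mathcal R(\theta,\lambda)=\rho^\lambda(F(\theta))-\Phi(F(\theta))+|\theta-\vartheta(F(\theta))|^2.$$
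This family is affine in $\lambda$, and
$$\mathcal L(\theta,y)+\mathcal R(\theta,\lambda)=\big[\rho^\lambda(F(\theta))-y^\top F(\theta)\big]+|\theta-\vartheta(F(\theta))|^2.$$
For $y$ near $y_0$, take $\lambda=P(u(y))$. By (4), $u(y)$ is a critical point of $v\mapsto\rho^\lambda(v)-y^\top v$. The last square vanishes at $\hat\theta(y)$. Hence (1) holds.

In the positive definite case, $\hat\theta(y)$ minimizes both terms. Any other global minimizer must do so too, and therefore satisfies $F(\theta)=u(y)$ and $\theta=\vartheta(u(y))=\hat\theta(y)$. So the minimizer is unique.

*Step 4: one family for all labels.* Shrink each neighborhood so that $|P(u(y))|<1$ on it. Choose countably many of these neighborhoods covering $\mathcal Y$. Add countably many from the positive definite case covering $\{y\in\mathcal Y:J+J^\top\succ0\}$. Denote the local families by $\mathcal R^{(\nu)}$, $\nu\ge1$. With $\chi$ now a cutoff on $\mathbb R^k$, set
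$$\mathcal R(\theta,\Lambda)=\sum_\nu\chi(\Lambda-5\nu e_1)\,\mathcal R^{(\nu)}(\theta,\Lambda-5\nu e_1).$$
The sum is locally finite, so $\mathcal R$ is smooth. It contains every penalty $\mathcal R^{(\nu)}(\cdot,\lambda)$ with $|\lambda|<1$, and so has the required properties. ∎

## Appendix B. Proof of the information lower bound

**Setup.** Let $\mu$ be the uniform law on the cube. We use two classical results.

- *Helmholtz decomposition* [19, Ch. I, §1]. The orthogonal complement of the gradient fields in $L^2(\mu;\mathbb R^n)$ is the closure of the smooth divergence-free fields compactly supported in the open cube.
- *Talagrand's inequality* [18]. The standard Gaussian law $\gamma$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for every law $\nu$. The same inequality holds for $\mu$, which is the image of $\gamma$ under an injective $1$-Lipschitz map.

The idea is to rearrange the labels along a flow that preserves $\mu$. This increases their correlation with $u(Y)$. A penalized fit cannot gain correlation under a rearrangement that preserves the law of $Y$ given $\Lambda$. When $B$ is small, the two kinds of rearrangement are close.

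*Proof of Theorem 2.* Write $U=F(\tilde\theta)$ and $\mathcal E=\|U-u(Y)\|_{L^2}$. We may assume $\mathcal E<\mathfrak h$, which also forces $L>0$. Fix $h\in(\mathcal E,\mathfrak h)$.

*Step 1: an improving rearrangement.* Choose a compactly supported smooth divergence-free field $\xi$ with $\|\xi(Y)\|_{L^2}=1$ and $\mathbb E[u(Y)^\top\xi(Y)]\ge h$. Its flow $\Psi_t$ preserves $\mu$, so $\|\Psi_tY-Y\|_{L^2}\le t$. By the Lipschitz bound,
$$\mathbb E[u(Y)^\top\xi(\Psi_tY)]\ge\mathbb E[u(\Psi_tY)^\top\xi(\Psi_tY)]-Lt\ge h-Lt.$$
Integrate over $t\in[0,s]$, where $s=(h-\mathcal E)/L$, and replace $u(Y)$ by $U$. This gives
$$\mathbb E[U^\top(\Psi_sY-Y)]\ge s(h-\mathcal E)-\frac{Ls^2}2=\frac{(h-\mathcal E)^2}{2L}.\tag{5}$$

*Step 2: restoring the conditional law.* Let $\mu_\lambda$ be the law of $Y$ given $\Lambda=\lambda$. Its image under $\Psi_s$ has the same relative entropy with respect to $\mu$. Talagrand's inequality and the triangle inequality give
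$$W_2^2\big((\Psi_s)_\#\mu_\lambda,\mu_\lambda\big)\le8\,\mathrm{KL}(\mu_\lambda\|\mu).$$
The average of these relative entropies is the mutual information of $Y$ and $\Lambda$, which is at most $B\log2$. Using optimal couplings conditionally on $\Lambda$, we obtain $Y'$ such that $(\Lambda,Y')$ has the law of $(\Lambda,Y)$ and
$$\mathbb E|Y'-\Psi_sY|^2\le8B\log2.\tag{6}$$

*Step 3: optimality of the penalized fit.* Let $V_\lambda(y)=-\inf_\theta\{\mathcal L(\theta,y)+\mathcal R_\lambda(\theta)\}$. This is a supremum of affine functions of $y$, and hence measurable. Since $\tilde\theta$ is optimal for $Y$ and is a competitor for $Y'$,
$$V_\Lambda(Y')-V_\Lambda(Y)\ge U^\top(Y'-Y).$$
The two values on the left are almost surely finite and have the same law. Truncate each to $[-M,M]$. The truncated difference has mean zero and is bounded below by the integrable variable $-|U^\top(Y'-Y)|$. Fatou's lemma, as $M\to\infty$, yields
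$$\mathbb E[U^\top(Y'-Y)]\le0.\tag{7}$$

*Step 4: combining the bounds.* Put $u^*=u(y^*)$. Constant fields are gradients, so $\mathcal E<\mathfrak h\le\|u(Y)-u^*\|_{L^2}\le L\sqrt{n/3}$. Thus $\|U-u^*\|_{L^2}\le2L\sqrt{n/3}$. The vectors $\Psi_sY$ and $Y'$ have the same mean. By (5), (7) and (6),
$$\frac{(h-\mathcal E)^2}{2L}\le\mathbb E[(U-u^*)^\top(\Psi_sY-Y')]\le2L\sqrt{n/3}\,\sqrt{8B\log2}.$$
Hence $h-\mathcal E\le3L(nB)^{1/4}$. Let $h\uparrow\mathfrak h$. ∎

## Appendix C. Proof of maximal asymmetry

### C.1 Independence of ridge functions

**Lemma 1.** *Let $w_1,\dots,w_N\in\mathbb R^d$ be nonzero and pairwise non-parallel. Let $\sigma$ be ReLU or a non-polynomial real analytic function. If*
$$\sum_\nu(c_\nu^\top x)\,\sigma'(w_\nu^\top x+1)=0$$
*for almost every $x$, then every $c_\nu$ is zero.*

*Proof.* For ReLU, cross the hyperplane $w_\nu^\top x=-1$ at a point lying on none of the other hyperplanes. The jump in the sum is $c_\nu^\top x$, so this vanishes on a dense subset of the hyperplane. The hyperplane spans $\mathbb R^d$, and therefore $c_\nu=0$.

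For analytic $\sigma$, choose an integer $j\ge2N$ with $\sigma^{(j+1)}(1)\ne0$. The terms of degree $j+1$ in the Taylor expansion at zero give
$$\sum_\nu(c_\nu^\top x)(w_\nu^\top x)^j=0.$$
For $\nu>1$, choose $v_\nu$ with $v_\nu^\top w_\nu=0$ and $v_\nu^\top w_1=1$. The operator $\prod_{\nu>1}\partial_{v_\nu}^2$ annihilates every term except the first. It sends the first to
$$\alpha(c_1^\top x)(w_1^\top x)^{j-2N+2}+\beta(w_1^\top x)^{j-2N+3},\qquad\alpha\ne0.$$
So $c_1$ is a multiple of $w_1$, and the first term is a multiple of $(w_1^\top x)^{j+1}$. The operator does not annihilate this power, so $c_1=0$. The same argument applies to each index. ∎

### C.2 Reduction to one layer

**Setup.** Let $\Delta$ be the Pfaffian of the leading $2k\times2k$ block of $J-J^\top$. For analytic $\sigma$, it is a real analytic function of $(\eta,X,\theta_0,y)$ on the whole space.

It suffices to find one point at which $\Delta\ne0$. Fixing $(X,\theta_0,y)$ at that point shows that $\Delta(\eta,\cdot)\not\equiv0$ for all $\eta$ outside a discrete set. A nonzero analytic function has a closed zero set of measure zero, and Fubini's theorem then gives the claim. The same reasoning applies to $\det J$.

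**Freezing the other parameters.** Write $\theta=(W,\psi)$, where $W$ is the first weight matrix. For $\gamma,\delta>0$, run (2) with inputs $x_i/\sqrt\delta$, labels $y/\gamma$, step size $\gamma\delta$, and initial parameters $(\sqrt\delta\,W_0,\psi_0)$. Denote the iterates by $(\sqrt\delta\,W_t,\psi_t)$. With $f_{si}=f_{(W_s,\psi_s)}(x_i)$, the recursion becomes
$$W_t=W_0+\sum_{s<t}\sum_ic_{tsi}\big(y_i-\gamma\phi'(f_{si})\big)\nabla_Wf_{si},$$
$$\psi_t=\psi_0+\delta\sum_{s<t}\sum_ic_{tsi}\big(y_i-\gamma\phi'(f_{si})\big)\nabla_\psi f_{si}.$$
The influence matrix of this run is $\gamma$ times the Jacobian of $(f_{Ti})_i$ with respect to $y$. That Jacobian is continuous at $\gamma=\delta=0$. We may therefore look for a nonzero Pfaffian or determinant at $\gamma=\delta=0$.

**Linearizing the later layers.** Set the first-layer biases to one, and let
$$f^\circ(x;W)=\sum_{l=1}^m\sigma(w_l^\top x+1).$$
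A network with one hidden layer realizes $f^\circ$ directly. For a deeper network, choose $z^*$ with $\sigma'(z^*)\ne0$, and put $\lambda(t)=(\sigma(z^*+t)-\sigma(z^*))/\sigma'(z^*)$.

Use one unit in each later hidden layer, and give the unused units zero weights and bias $-1$. The weights and biases along the remaining path can realize $\kappa^{-1}(\lambda\circ\cdots\circ\lambda)(\kappa f^\circ)$ for any $\kappa>0$. Since $\lambda(0)=0$ and $\lambda'(0)=1$, this converges to $f^\circ$ with all derivatives, locally uniformly, as $\kappa\to0$.

It thus suffices to treat the system
$$W_t=W_0+\sum_{s<t}\sum_ic_{tsi}\,y_i\,g(x_i;W_s),\qquad u_i=f^\circ(x_i;W_T),\tag{8}$$
where $g(x;W)=(\sigma'(w_l^\top x+1)\,x)_{l\le m}\in\mathbb R^q$ and $q=md$. A nonzero Pfaffian or determinant for (8) persists on choosing $\kappa$ small, and then $\gamma$ and $\delta$ small.

### C.3 A configuration of maximal rank

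*Proof of Theorem 3.* Choose $x_1,w_1^0,\dots,w_m^0$ nonzero and pairwise non-parallel, with $\sigma'((w_l^0)^\top x_1+1)\ne0$ for all $l$. This is possible because $d\ge2$. Take $y=\epsilon e_1$ in (8), with $\epsilon>0$ small. The trajectory is then independent of $x_2,\dots,x_n$, and
$$w_l^t=w_l^0+\beta_l^tx_1,\qquad\beta_l^t=\epsilon\,\tau_{t1}\,\sigma'((w_l^0)^\top x_1+1)+O(\epsilon^2).$$
For small $\epsilon$, any two of the vectors $w_l^t$ either belong to the same neuron and coincide, or are non-parallel. By (3), $w_l^T\ne w_l^t$ for every $t<T$.

*Step 1: the influence matrix as a pairing.* Differentiating (8) gives
$$\partial_{y_j}W_t=\sum_{s<t}c_{tsj}\,g(x_j;W_s)+\epsilon\sum_{s<t}c_{ts1}\nabla_W^2f^\circ(x_1;W_s)\,\partial_{y_j}W_s.$$
By induction on $t$, we have $\partial_{y_j}W_T=b_j(x_j)$, where
$$b_j(x)=\sum_{s<T}M_{sj}\,g(x;W_s),\qquad M_{sj}=c_{Tsj}I+O(\epsilon).$$
The matrices $M_{sj}$ do not depend on $x_2,\dots,x_n$. By (3), $\sum_sM_{sj}=\tau_{Tj}I+O(\epsilon)$ is invertible for small $\epsilon$.

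Put $a(x)=g(x;W_T)$ and $\zeta_j(x)=(a(x),b_j(x))\in\mathbb R^{2q}$. Then $J_{ij}=a(x_i)^\top b_j(x_j)$, and
$$J_{ij}-J_{ji}=\omega\big(\zeta_i(x_i),\zeta_j(x_j)\big),$$
where $\omega((a,b),(a',b'))=a^\top b'-a'^\top b$ is the standard symplectic form on $\mathbb R^{2q}$.

*Step 2: the values of each $\zeta_j$ span $\mathbb R^{2q}$.* Suppose $\alpha^\top a(x)+\nu^\top b_j(x)=0$ for almost every $x$. With a subscript $l$ denoting the block of neuron $l$, this reads
$$\sum_l(\alpha_l^\top x)\,\sigma'((w_l^T)^\top x+1)+\sum_l\sum_{s<T}\big((M_{sj}^\top\nu)_l^\top x\big)\,\sigma'((w_l^s)^\top x+1)=0.$$
Collect terms with equal weight vectors and apply Lemma 1. Each $w_l^T$ occurs only once, so $\alpha=0$. Adding the coefficients of the remaining groups for neuron $l$ gives $\sum_s(M_{sj}^\top\nu)_l=0$. Hence $(\sum_sM_{sj})^\top\nu=0$, and $\nu=0$.

*Step 3: choosing the other inputs.* The Pfaffian of $[\omega(\zeta_i,\zeta_j)]_{i,j\le2k}$ is multilinear in the vectors $\zeta_1,\dots,\zeta_{2k}$. The vector $\zeta_1(x_1)$ is nonzero, so it belongs to a symplectic basis of $\mathbb R^{2q}$. Since $k\le q$, the Pfaffian with first argument $\zeta_1(x_1)$ is a nonzero multilinear function of its other arguments.

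A nonzero multilinear function cannot vanish on a product of spanning sets. By Step 2, some choice of $x_2,\dots,x_{2k}$ gives $\Delta\ne0$. Choose the remaining inputs arbitrarily.

*Step 4: invertibility.* Suppose $q\ge n$. At $y=0$, system (8) has $J_{ij}=\tau_{Tj}\,g(x_i;W_0)^\top g(x_j;W_0)$. By Lemma 1, the vectors $g(x;W_0)$ span $\mathbb R^q$. Choosing $n$ independent ones gives $\det J\ne0$. This completes the analytic case.

*Step 5: ReLU.* Take $z^*=1$ and $(w_l^0)^\top x_1+1>0$ for all $l$. Choose all other inputs off the finitely many hyperplanes $(w_l^t)^\top x=-1$. Step 2 allows this, since it only needs almost every $x$. For small $\kappa$, every hidden preactivation is then nonzero at every sample and every step. Training is analytic near this configuration, so the reductions of Section C.2 apply. The condition $\Delta\ne0$ then holds on a nonempty open set. ∎

## Appendix D. Proof of the bound for wide networks

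**Setup.** Let $\sigma(z)=\tanh(z+1)$, applied coordinatewise. Let $z_l^t\in\mathbb R^n$ have entries $(w_l^t)^\top x_i$. Put
$$u^t=\frac1m\sum_l\sigma(z_l^t),\qquad r^t=y-u^t,$$
$$D_l^t=\operatorname{diag}\sigma'(z_l^t),\qquad H_l^t=\operatorname{diag}(\sigma''(z_l^t)\odot r^t).$$
We omit the time index when $t=0$, except in $u^0$. Note that $|r_i^t|\le3$. With $Z_l^t=\partial z_l^t/\partial y$ and $J^t=m^{-1}\sum_lD_l^tZ_l^t$, training and its derivative satisfy
$$z_l^{t+1}=z_l^t+\eta KD_l^tr^t,\qquad Z_l^{t+1}=Z_l^t+\eta KD_l^t+\eta K(H_l^tZ_l^t-D_l^tJ^t),\tag{9}$$
with $Z_l^0=0$. Constants $C$ and $O(\cdot)$ below depend only on $A$. Discrete Grönwall applied to (9) gives
$$\|Z_l^t\|_{\mathrm{op}},\ \|J^t\|_{\mathrm{op}}\le e^{C\tau}-1.\tag{10}$$
In particular, $u$ is $(e^{C\tau}-1)$-Lipschitz on the cube.

**A test field.** Write $Y=y^*+\varepsilon$. With $\chi(t)=1-t^2$, define
$$\Theta_{ij}=K_{ij}(\varepsilon_i-\varepsilon_j)\chi(\varepsilon_i)\chi(\varepsilon_j),\qquad\xi_i=\sum_j\partial_{\varepsilon_j}\Theta_{ij}.$$
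The matrix $\Theta$ is antisymmetric, and $\Theta_{ij}$ vanishes when $|\varepsilon_j|=1$. Integration by parts gives $\mathbb E_\varepsilon[v^\top\xi]=-\mathbb E_\varepsilon\langle\Theta,Dv\rangle$ for every smooth field $v$. So $\xi$ is orthogonal to all gradients.

Given $\varepsilon_i$, the summands of $\xi_i$ are independent, centered and $O(|K_{ij}|)$. Thus $\|\xi\|_{L^2}\le C\sqrt n$, and
$$\mathfrak h\ge\frac{|\mathbb E_\varepsilon\langle\Theta,J\rangle|}{C\sqrt n}.\tag{11}$$
Also $\|\Theta\|_F\le C\sqrt n$. The antisymmetric matrix $P_{ij}=\Theta_{ij}K_{ij}$ has absolute row and column sums at most $C$, so $\|P\|_{\mathrm{op}}\le C$.

*Proof of Theorem 4(a).* Assume $\tau\le1$. By (9), the quantities
$$|z_l^t-z_l|,\qquad|r^t-r|,\qquad\|D_l^t-D_l\|_F,\qquad\|H_l^t-H_l\|_F$$
are all $O(\tau\sqrt n)$.

*Step 1: removing a symmetric term.* Put $N=m^{-1}\sum_lD_lKD_l$. By (9) and (10), we have $Z_l^t=t\eta KD_l$ and $J^t=t\eta N$, up to errors $O(\tau^2\sqrt n)$ in Frobenius norm. Substituting these back into (9) gives
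$$J=\frac\eta m\sum_l\sum_{t<T}D_l^TKD_l^t+\binom T2\eta^2\Big(\frac1m\sum_lD_lKH_lKD_l-N^2\Big)+O(\tau^3\sqrt n),$$
again in Frobenius norm. Here the superscript $T$ is the final time. The middle term is symmetric, so it is orthogonal to $\Theta$.

*Step 2: expanding the first term.* Since $P$ is antisymmetric,
$$\langle\Theta,D_l^TKD_l^t\rangle=\big(\sigma'(z_l^T)-\sigma'(z_l^t)\big)^\top P\,\sigma'(z_l^t).$$
Put $h_l=KD_lr$. Then $z_l^T-z_l^t=(T-t)\eta h_l+O(\tau^2\sqrt n)$ in Euclidean norm. Taylor's theorem around $z_l$ gives
$$\sigma'(z_l^T)-\sigma'(z_l^t)=\sigma''(z_l)\odot(z_l^T-z_l^t)+e,\qquad\|e\|_1\le C\tau^2n.$$
We have $\|P\sigma'(z_l^t)\|_\infty\le C$ and $|P(\sigma'(z_l^t)-\sigma'(z_l))|\le C\tau\sqrt n$. Therefore
$$\langle\Theta,D_l^TKD_l^t\rangle=(T-t)\eta\,(\sigma''(z_l)\odot h_l)^\top P\sigma'(z_l)+O(\tau^2n).$$
Summing over $t$ and averaging over $l$ yields
$$\langle\Theta,J\rangle=\binom{T+1}2\frac{\eta^2}m\sum_l\sum_{i\ne j}P_{ij}\,h_{li}\,\sigma''(z_{li})\sigma'(z_{lj})+O(\tau^3n).\tag{12}$$

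*Step 3: taking expectations.* Let $c_0=\mathbb E[\varepsilon_1^2\chi(\varepsilon_1)]\,\mathbb E[\chi(\varepsilon_1)]>0$. For $i\ne j$,
$$\mathbb E_\varepsilon P_{ij}=0,\qquad\mathbb E_\varepsilon[P_{ij}\varepsilon_a]=c_0K_{ij}^2(\mathbf 1_{a=i}-\mathbf 1_{a=j}).$$
Since $h_{li}=\sum_aK_{ia}\sigma'(z_{la})(y_a^*-u_a^0+\varepsilon_a)$, it follows that
$$\mathbb E_\varepsilon[P_{ij}h_{li}]=c_0K_{ij}^2\big(\sigma'(z_{li})-K_{ij}\sigma'(z_{lj})\big).$$
Now average over the initialization. Each summand in (12) has mean $c_0K_{ij}^2\,\beta(K_{ij})$, where
$$\beta(\rho)=\mathbb E\big[\sigma''(G)\,\sigma'(G')\,\big(\sigma'(G)-\rho\,\sigma'(G')\big)\big]$$
and $G,G'$ are standard Gaussians with correlation $\rho$. Gaussian integration by parts gives
$$\beta(0)=\tfrac12\,\mathbb E[G\operatorname{sech}^4(G+1)]\;\mathbb E[\sigma'(G)].$$
This is negative, because $\operatorname{sech}(1+z)<\operatorname{sech}(1-z)$ for $z>0$. By continuity, we can choose $\rho_0\in(0,1)$ such that $\beta(\rho)\le\beta(0)/2$ whenever $|\rho|\le\rho_0$.

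We have $\binom{T+1}2\eta^2\ge\tau^2/2$ and $\sum_{i\ne j}K_{ij}^2\ge n/A$. For $\tau_0$ small enough, (12) therefore gives
$$\mathbb E\langle\Theta,J\rangle\le-c_1\tau^2n,\tag{13}$$
with $c_1>0$ depending only on $A$.

*Step 4: the retraining error.* By (11) and (13), $\mathbb E\,\mathfrak h\ge c_2\tau^2\sqrt n$. By (10), $L\le C\tau$. Apply Theorem 2 for each initialization, average, and use Jensen's inequality to obtain
$$\sqrt{\mathrm{Err}}\ge c_2\tau^2-C\tau(B/n)^{1/4}.$$
This proves (a) for a sufficiently small $c$. ∎

*Proof of Theorem 4(b).* By (9), the blocks evolve separately, and their initializations are identically distributed. For one block with initial preactivations $z\in\mathbb R^{2m}$, let
$$\Gamma(\eta,z)=\mathbb E_\varepsilon\langle\Theta,J\rangle.$$
This is continuous in $z$. It is analytic in $\eta$, being the integral of a jointly analytic function over a compact square.

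Apply (13) with $n=2$ and $A=\max\{2,\rho^{-2}\}$. It shows that $\Gamma(\cdot,z)\not\equiv0$ for some $z$. Let $\eta$ avoid the discrete zero set of this function. The initialization has full support in $\mathbb R^{2m}$, so $\mathbb E_z|\Gamma(\eta,z)|>0$.

For the full problem, multiply each block of $\xi$ by the sign of the corresponding $\Gamma$. The resulting field has the same norm and is still orthogonal to all gradients. Hence
$$\mathbb E\,\mathfrak h\ge\frac{(n/2)\,\mathbb E_z|\Gamma(\eta,z)|}{C\sqrt n}.$$
The Lipschitz bound (10) is independent of $n$. Theorem 2 now gives the claim, as in Step 4 above. ∎

## Appendix E. Related work on the existence of regularizers

**Implicit regularization.** The matching equation (1), its validation by retraining, and the practice of refitting coefficients come from Rudoler et al. [17]. Their recovery and estimation guarantees are conditional on a candidate family. We ask how large that family must be.

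Razin and Cohen [15] rule out norms in matrix factorization. Vardi and Shamir [20] rule out nontrivial data-independent regularizers for a ReLU neuron at convergence. Dauber et al. [9] give impossibility results for distribution-dependent regularizers on constructed convex problems. None of these counts the sample-dependent coefficients that would repair the failure. Our finite-time results complement the convergence results of [15, 20] and do not imply them.

Paik et al. [13] compare early stopping and explicit regularization through inequalities and risk bounds, rather than equality of the fitted models. Whittle et al. [23] relate early stopping to a path-length penalty. That penalty depends on the training trajectory, so it is outside the class studied here.

**Symmetry and rank conditions.** The case of no fitted coefficients is known. Gribonval and Nikolova [11], extending Moreau's theorem, characterize penalized least-squares maps as subgradients of convex functions. This yields both the symmetry of $J$ and the case $B=0$ of Theorem 2. Reehorst and Schniter [16] use Jacobian symmetry to show that many denoisers do not come from a regularizer.

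Conditions of the form "symmetric plus low rank" come from the theory of collective demand in economics [6, 8]. Theorem 1 adapts that idea to fitted penalties. Its local convexification step follows the convex Darboux theorems of Ekeland and Nirenberg [10] and Bryant [7]. The rank argument in Section A.1 is a parameterized form of a standard argument for sets with prescribed gradient [3].

**Other tools.** Isolating ridge functions by directional derivatives, as in Lemma 1, is classical [14]. Testing optimality by measure-preserving rearrangements goes back to Brenier [5], and the quantity bounded below in (5) is related to the Monge gap [24].

To our knowledge, the maximal-rank theorem for trained networks, the resulting count $\lfloor n/2\rfloor$, and the lower bounds on label information are new.
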